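# A short proof of the local convergence of Newton's method under generalized conditions of Kantorovich

Claude

*Autonomous unpublished manuscript*

**Abstract.** We deduce from a single inequality the local convergence theorem of Ezquerro, González and Hernández for Newton's method, which assumes an invertible first derivative at the solution and bounds on the derivatives up to order $k\ge3$. We obtain quadratic convergence on their whole ball of convergence. Their strict error estimate is proved, as long as the solution has not been reached, on an explicit ball of more than two thirds of that radius. Examples show that it can fail on the whole ball.

*Keywords:* Newton's method; local convergence; error estimates

## 1. Introduction

Consider an operator $F:\Omega\subseteq X\to Y$, where $X$ and $Y$ are Banach spaces and $\Omega$ is non-empty, open and convex. Newton's method approximates a solution $x^*$ of

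$$F(x)=0 \tag{1}$$

by the sequence

$$x_0\in\Omega,\qquad x_n=x_{n-1}-[F'(x_{n-1})]^{-1}F(x_{n-1}),\quad n\ge1. \tag{2}$$

A local convergence result provides an open ball $B(x^*,\rho)$ of starting points from which (2) converges. The classical radii of Rall [1], Rheinboldt [2] and Dennis and Schnabel [3] depend on a Lipschitz constant for $F'$. Conditions on higher derivatives are studied in [4–6], among other works.

Ezquerro, González and Hernández [7] suppose that $F$ is $k$ times continuously differentiable, with $k\ge3$, and impose the following conditions:

**(C₁)** $F(x^*)=0$, $B(x^*,r)\subseteq\Omega$, the operator $\Gamma=[F'(x^*)]^{-1}$ exists, $\|\Gamma\|\le\gamma$ and $\|F^{(i)}(x^*)\|\le\alpha_i$ for $2\le i\le k-1$, where $r,\gamma,\alpha_i>0$.

**(C₂)** $\|F^{(k)}(x)\|\le\omega(\|x\|)$ on $\Omega$, where $\omega:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing.

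**(C₃)** $0<\delta<\frac{k}{2k-1}$, and $R$ is the smallest positive root of

$$\gamma\left(\sum_{i=1}^{k-2}\frac{\alpha_{i+1}}{i!}\,t^i+\frac{\omega(\|x^*\|+t)}{(k-1)!}\,t^{k-1}\right)=\delta. \tag{3}$$

Their theorem asserts that, for some $\varepsilon>0$ and every $x_0\in B(x^*,\varepsilon)$, the sequence (2) is well defined, converges to $x^*$ and satisfies

$$\|x^*-x_n\|<\frac{\delta}{\varepsilon}\,\|x^*-x_{n-1}\|^2. \tag{4}$$

Two points need care. First, (4) has to be read for $x_{n-1}\ne x^*$, since otherwise both sides vanish. Second, the proof in [7] takes $\varepsilon=\min\{r,R\}$. Convergence holds for this value, but (4) can fail, even in the example of [7]. We therefore prove both the convergence on $B(x^*,\min\{r,R\})$ and the assertion above, with an explicit $\varepsilon$.

The proof in [7] treats the inverse of $F'(x)$ and the error of a Newton step separately. Each is estimated through a Taylor expansion and a double integral, and the two resulting sums are then compared. Another possible route is the more general majorant theory of Wang [8] and Ferreira [9]; see also Ferreira and Gonçalves [10]. There one constructs a scalar majorant, compares the two Newton maps and establishes monotonicity properties of the scalar one. The radius so obtained must then be related to $R$.

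The present proof uses one estimate, valid for $\|x-x^*\|<\min\{r,R\}$ and $0\le t\le1$:

$$\big\|\Gamma\big(F'(x)-F'(x^*+t(x-x^*))\big)\big\|\le\frac{\delta}{R}\,\|x-x^*\|\,(1-t^{k-1}). \tag{5}$$

Its value at $t=0$ shows that the Newton step exists, and its integral over $t$ bounds the error.

Comparing derivatives along the segment from $x^*$ to $x$, for both purposes, is an idea taken from [8–10]. Obtaining the comparison by integrating a bound on $F''$ is also known [10, Lemma 17]. The closest precedent of (5) is the Hölder-type hypothesis of Huang [11] and Wang and Li [12], whose right-hand side is $K\|x-x^*\|^p(1-t^p)$ with $0<p\le1$; see [9, Theorem 13]. What we add is that (C₁)–(C₃) imply such a product bound with two different exponents. The exponent $1$ gives the quadratic order, and the exponent $k-1$ gives the threshold $\frac{k}{2k-1}$. All the data $\gamma,\alpha_i,\omega$ disappear before the Newton step is considered, so no second expansion, scalar iteration or auxiliary monotonicity lemma is needed.

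Section 2 contains the theorem and its proof. Section 3 shows that our error constant is optimal and that the radius in (4) must in general be reduced.

## 2. Local convergence and error estimates

Besides the fundamental theorem of calculus, we use two textbook facts. The first is Taylor's inequality: a $C^m$ function $u$ from $[0,1]$ to a Banach space satisfies

$$\|u(s)\|\le\sum_{j=0}^{m-1}\frac{s^j}{j!}\|u^{(j)}(0)\|+\frac{s^m}{m!}\max_{[0,1]}\|u^{(m)}\|.$$

The second is the Banach lemma: a bounded linear operator $T$ on $X$ with $\|T-I\|\le a<1$ is invertible, and $\|T^{-1}\|\le1/(1-a)$.

**Theorem 1.** *Suppose that $F:\Omega\subseteq X\to Y$ is $k$ times continuously differentiable, $k\ge3$, and that* (C₁)–(C₃) *hold. Put*

$$\rho=\min\{r,R\},\qquad q=\frac{(k-1)\delta}{k(1-\delta)},\qquad \varepsilon=\min\left\{\rho,\ \frac{kR}{k-1+k\delta}\right\}.$$

*(a) For every $x_0\in B(x^*,\rho)$, the sequence (2) is well defined, stays in this ball, converges to $x^*$ and satisfies*

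$$\|x^*-x_n\|\le\frac qR\,\|x^*-x_{n-1}\|^2,\qquad n\ge1. \tag{6}$$

*(b) If $x_0\in B(x^*,\varepsilon)$, then (4) also holds for every $n\ge1$ with $x_{n-1}\ne x^*$.*

**Proof.** Write $\alpha_k=\omega(\|x^*\|+R)$ and $c_i=\gamma\alpha_{i+1}R^i/i!$, so that $c_1+\dots+c_{k-1}=\delta$ by (3). Fix $x=x^*+h\in B(x^*,\rho)$ and set

$$\theta=\|h\|/R<1,\qquad A(t)=\Gamma F'(x^*+th),\quad 0\le t\le1.$$

Since $A^{(i)}(t)=\Gamma F^{(i+1)}(x^*+th)h^i$, the bound $\|A^{(i)}(t)\|\le\gamma\alpha_{i+1}\|h\|^i\le i!\,c_i\theta$ holds at $t=0$ for $1\le i\le k-2$, by (C₁), and on all of $[0,1]$ for $i=k-1$, by (C₂). Taylor's inequality with $u=A'$ and $m=k-2$ gives $\|A'(s)\|\le\theta\sum_{i=1}^{k-1}i\,c_is^{i-1}$. Integrating over $[t,1]$, we obtain (5):

$$\|A(1)-A(t)\|\le\theta\sum_{i=1}^{k-1}c_i(1-t^i)\le\delta\theta\,(1-t^{k-1}).$$

At $t=0$ this reads $\|A(1)-I\|\le\delta\theta<1$. Hence $A(1)=\Gamma F'(x)$ is invertible, $\|A(1)^{-1}\|\le1/(1-\delta\theta)$, and $x^+=x-[F'(x)]^{-1}F(x)$ is defined. As $\Gamma F(x)=\int_0^1A(t)h\,dt$, we have

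$$x^+-x^*=A(1)^{-1}\int_0^1\big(A(1)-A(t)\big)h\,dt,$$

and (5) yields

$$\|x^+-x^*\|\le\frac{\delta\theta\,\|h\|}{1-\delta\theta}\int_0^1(1-t^{k-1})\,dt=\frac{(k-1)\,\delta\,\|h\|^2}{k\,(R-\delta\|h\|)}. \tag{7}$$

Because $\|h\|<R$, the right-hand side is at most $\frac qR\|h\|^2\le q\|h\|$. The condition $\delta<\frac{k}{2k-1}$ says exactly that $q<1$. Thus each Newton step stays in the ball and multiplies the distance to $x^*$ by at most $q$, which proves (a).

If $x_0\in B(x^*,\varepsilon)$, all the iterates lie in $B(x^*,\varepsilon)$ for the same reason. For $0<\|h\|<\varepsilon$ we have $k(R-\delta\|h\|)>k(R-\delta\varepsilon)\ge(k-1)\varepsilon$, so (7) gives $\|x^+-x^*\|<\frac\delta\varepsilon\|h\|^2$. This proves (b). □

Observe that $\varepsilon=\rho$ whenever $\delta\le1/k$. In all cases $\varepsilon>\frac23\rho$, because $k\delta<\frac{k^2}{2k-1}<\frac k2+1$.

**Remark 2.** By (6), the convergence is Q-quadratic on all of $B(x^*,\rho)$. The numbers $d_n=\frac qR\|x^*-x_n\|$ satisfy $d_n\le d_{n-1}^2$ and $d_0<q$, so

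$$\|x^*-x_n\|\le R\,q^{2^n-1},\qquad n\ge0.$$

The R-order is therefore at least two as well. The additional assumption $\delta\varepsilon<1$ of [7, Remark 2] is not needed.

## 3. Two examples

These examples explain the form of Theorem 1 and play no part in its proof.

We begin with the system from [3] that is studied in [7], namely $F(u,v,w)=(u,\ v^2+v,\ e^w-1)$ on $\mathbb R^3$ with the max-norm and $x^*=0$. Let $r=1$ and, as in [7], take $k=3$, $\gamma=1$, $\alpha_2=2$, $\omega(t)=e^t$ and $\delta=0.599$. Equation (3) becomes $2t+\frac12t^2e^t=0.599$, so $\rho=R=0.2746\ldots$

A Newton step sends $(0,v,0)$ to $(0,\,v^2/(1+2v),\,0)$. For $x_0=(0,-0.274,0)\in B(x^*,R)$ we find

$$\frac{\|x^*-x_1\|}{\|x^*-x_0\|^2}=\frac1{0.452}>2.2>\frac{0.599}{0.274}>\frac\delta R.$$

So (4) is false here with $\varepsilon=\min\{r,R\}$. Theorem 1 gives convergence on $B(x^*,R)$ with the constant $q/R=3.62\ldots$ in (6), and it gives (4) with $\varepsilon=0.217\ldots$

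Next, fix any $k\ge3$ and $0<\delta<\frac k{2k-1}$. Choose positive numbers $c_1,\dots,c_{k-1}$ with sum $\delta$, and define on $\mathbb R$

$$F(x)=x-\sum_{i=1}^{k-1}\frac{c_i}{i+1}\,x^{i+1}.$$

Conditions (C₁) and (C₂) hold with $x^*=0$, $\gamma=r=1$, $\alpha_{i+1}=i!\,c_i$ and $\omega\equiv(k-1)!\,c_{k-1}$. Equation (3) becomes $\sum_i c_it^i=\delta$, so $\rho=R=1$. From $x_1=(x_0F'(x_0)-F(x_0))/F'(x_0)$ we get

$$\lim_{x_0\to1^-}\frac{|x_1|}{x_0^2}=\frac1{1-\delta}\sum_{i=1}^{k-1}\frac{i}{i+1}\,c_i,$$

and this value tends to $q$ as $c_{k-1}\to\delta$. Hence $q$ cannot be replaced in (6) by any smaller number depending only on $k$ and $\delta$.

Finally, $q>\delta$ exactly when $\delta>1/k$. Together with Theorem 1(b), this shows that (4), with $\varepsilon=\min\{r,R\}$ and $x_{n-1}\neq x^*$, is valid for all operators satisfying (C₁)–(C₃) if and only if $\delta\le1/k$.
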